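\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ext}{L_{\mathrm{Ext}}}
\newcommand{\Int}{L_{\mathrm{Int}}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\begin{frontmatter}

\title{Projective families of distributions under integrity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weitk\"amper showed that every projective family of distributions with relational input can be represented by independent latent variables, and deduced that its output cannot depend on input of higher arity.
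Both results assume that all finite structures are admissible inputs.
We study how far they extend to inputs that satisfy integrity constraints.
For every class of finite relational structures closed under substructures and disjoint unions, we show that the representation theorem forces disjoint amalgamation.
Without it, some projective family on the class has total variation distance tending to one from all representable families, along a fixed sequence of inputs.
The main construction is a Bell-type paradox.
If the class is also closed under deleting facts, the condition is sufficient as well.
Among graph classes closed under induced subgraphs and disjoint unions, the theorem holds exactly for the class of all graphs and the classes of $K_r$-free graphs.
For classes defined by connected denial constraints, we also characterise when unary output must ignore input of higher arity.
Given finitely many such constraints, this property is undecidable, although the validity of the representation theorem is decidable.
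\end{abstract}

\begin{keyword}
Projectivity \sep Structured input \sep Integrity constraints \sep Amalgamation \sep Exchangeability \sep Bell inequalities
\end{keyword}

\end{frontmatter}

\section{Introduction}

A statistical relational model receives a database and returns a probability distribution over further relations on the same objects.
Usually, the answer to a query about a few objects changes when other objects are added to the database.
The models for which this never happens are called \emph{projective}.
They allow inference to be carried out on the objects named in the query alone.

Jaeger and Schulte \cite{JS18,JS20} studied projective families whose input is a bare set.
They showed that these are the families with an Aldous--Hoover--Kallenberg (AHK) representation, in which every atom is computed from independent latent variables attached to the subsets of its arguments.
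Weitk\"amper \cite{W} extended projectivity to structured input and proved the corresponding \emph{representation theorem} \cite[Theorem 1]{W}.
From it he derived an \emph{arity bound}: output of arity at most $m$ cannot depend on input of arity above $m$ \cite[Corollary 2]{W}.
A projective model of an epidemic, for instance, must ignore the contact network.

These results concern families defined on \emph{all} finite structures in the input vocabulary.
Databases, however, come with integrity constraints, and a model only has to handle the inputs that can occur.

\begin{example}\label{lead}
The following restrictions on the input are common.
\begin{enumerate}[label=\alph*.]
\item The prerequisite relation between courses is acyclic.
\item A trading network is bipartite, or a spatial network is planar.
\item Every person has at most a fixed number of close contacts.
\item A relation has a key, so that its first argument determines the others.
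\end{enumerate}
\end{example}

On a smaller class of inputs, projectivity is a weaker requirement, and new models may appear.
We ask for which classes they do.
Crane and Towsner \cite{CT} and Ackerman \cite{Ack} proved the representation theorem for classes with disjoint $n$-amalgamation for every $n$, and particular classes are known on which it fails \cite{CT,BJM}.
Their representation theory starts from a homogeneous structure, which the classes of Example \ref{lead} generally lack.

Our main result is a general obstruction.
Let the inputs form a class of finite relational structures closed under substructures and disjoint unions.
If the representation theorem holds on this class, then the class has disjoint amalgamation (Theorem \ref{bell}).
So the Fra\"{i}ss\'e limit, which \cite{W} uses to treat infinite domains, must exist whenever the representation theorem holds on such a class.
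The idea is that two extensions of a structure that exclude each other behave like two measurement settings in a Bell experiment.
Projectivity only forbids signalling, whereas an AHK representation is a local hidden variable model.

For classes that are also closed under deleting facts, this is the only obstruction (Theorem \ref{exact}).
We obtain a syntactic criterion for connected denial constraints, and a complete list for graph classes closed under induced subgraphs and disjoint unions.
The representation theorem fails in every case of Example \ref{lead}.

The arity bound is more robust.
For the classes of Theorem \ref{exact}, we determine when it holds in all larger vocabularies (Theorem \ref{allarity}) and when it holds for unary output in the given vocabulary (Theorem \ref{unary}).
The latter property is undecidable for finite sets of connected denial constraints (Theorem \ref{undec}).

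\section{Preliminaries}

\subsection{Logical preliminaries}

Vocabularies are finite and relational, with symbols of positive arity.
Unless stated otherwise, structures are finite $\Ext$-structures, where $\Ext$ is the \emph{extensional} vocabulary.
We use the same letter for a structure and its domain.
Substructures are induced, and the empty structure is allowed.
Graphs are simple and undirected, and $[k]=\{1,\dots,k\}$.

The \emph{scope} of a ground atom is the set of its arguments, and a \emph{fact} is a true ground atom.
Two distinct elements are \emph{adjacent} if they lie in the scope of a common fact; connectedness refers to this relation.
We write $D\sqcup D'$ for the disjoint union, in which no fact meets both parts, and $N\cdot D$ for the disjoint union of $N$ copies of $D$.
For $e\subseteq D$, the structure $D-e$ has the same domain as $D$ and arises by deleting the facts with scope exactly $e$.

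\begin{definition}
An \emph{input class} is a class $\C$ of structures that is closed under isomorphisms and substructures and has a non-empty member.
It is \emph{additive} if it is closed under disjoint unions.
It is \emph{monotone} if $D-e\in\C$ whenever $D\in\C$, $e\subseteq D$ and $|e|\geq 2$.
\end{definition}

A \emph{denial constraint} is a sentence $\forall\vec{x}\,\neg(\alpha_1\wedge\dots\wedge\alpha_s\wedge\delta)$, where the $\alpha_i$ are relational atoms that together contain all the variables and $\delta$ is a possibly empty conjunction of inequalities $x_i\neq x_j$.
It is \emph{connected} if the $\alpha_i$ cannot be split into two non-empty groups without a common variable.
The finite models of any set of connected denial constraints form an additive monotone input class.
Forests, planar graphs, bipartite graphs and graphs of degree at most $d$ also form such classes.

Let $D_0,D_1\in\C$ induce the same structure $B$ on $D_0\cap D_1$.
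An \emph{amalgam} is a member of $\C$ with embeddings of $D_0$ and $D_1$ that agree on $B$.
It is \emph{disjoint} if the two images meet only in the image of $B$.
The \emph{free amalgam} is the structure on $D_0\cup D_1$ whose facts are those of $D_0$ and those of $D_1$.
The class has \emph{amalgamation} or \emph{disjoint amalgamation} if such an amalgam always exists, and \emph{free amalgamation} if it always contains the free amalgam.
A monotone class with disjoint amalgamation has free amalgamation, since we can delete the facts that meet both $D_0\setminus B$ and $D_1\setminus B$.

To verify amalgamation or disjoint amalgamation, it suffices to solve the \emph{one-point problems}, in which $|D_0\setminus B|=|D_1\setminus B|=1$.
Indeed, if $B\subsetneq B'\subsetneq D_1$, one can amalgamate $D_0$ with $B'$ over $B$ and then the result with $D_1$ over $B'$, and both problems have fewer points outside the base.

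A \emph{copy} of an enumerated structure $B$ in $D$ is a tuple $b$ that is the image of the enumeration under an embedding.
If $B_0$ extends $B$ by one last point, then $u$ \emph{realises $B_0$ over $b$} if $(b,u)$ is a copy of $B_0$.

By Fra\"{i}ss\'e's theorem \cite[Theorem 7.1.2]{Hodges}, an input class with amalgamation has a \emph{limit} $M$.
This is a countable structure whose finite substructures are, up to isomorphism, the members of the class.
It is \emph{homogeneous}: every isomorphism between finite substructures extends to an automorphism.

Finally, let $e\subseteq D$ and $N\geq1$.
The \emph{blow-up} $D^{e,N}$ has domain $(D\setminus e)\cup(e\times[N])$.
For every $t\in[N]^e$, the set
\[ D_t:=(D\setminus e)\cup\{(v,t_v)\mid v\in e\} \]
induces the natural copy of $D$, and there are no other facts.
The class $\C$ is \emph{closed under cloning} if $D^{\{v\},2}\in\C$ for all $v\in D\in\C$.
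By iteration it then contains all blow-ups of its members.
Free amalgamation implies closure under cloning.

\subsection{Probabilistic preliminaries}

Let $\Int\supseteq\Ext$. We call the additional symbols and their atoms \emph{intensional}, and we identify truth values with the elements of $\mathbb{Z}/2\mathbb{Z}$.

\begin{definition}
A \emph{projective family on $\C$} assigns to every $D\in\C$ a distribution $P_D$ on the expansions of $D$ to $\Int$, such that for every embedding $\iota:D'\hookrightarrow D$ between members of $\C$, the pullback of $P_D$ along $\iota$ is $P_{D'}$.
A projective family on the class of all structures is \emph{unconstrained}.
\end{definition}

An AHK representation uses independent uniform variables $U_A\in[0,1]$, indexed by sets $A$ of elements.
The intensional atoms with scope $A$ are computed from the substructure on $A$ and from $(U_{A'})_{A'\subseteq A}$ by fixed measurable functions that commute with relabelling.
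By \cite[Theorem 1]{W}, the unconstrained projective families are exactly the families with an AHK representation; see also \cite{CT,Ack}.

\begin{definition}
A projective family on $\C$ is \emph{representable} if it is the restriction to $\C$ of an unconstrained projective family, or equivalently if it has an AHK representation.
The \emph{representation theorem holds on $\C$} if every projective family on $\C$, for every $\Int$, is representable.
\end{definition}

For an induction we will need more general values.
An \emph{array family of arity $k$} on $\C$ assigns to each $D\in\C$ a joint law of variables $X_a$, consistently under embeddings.
Here $a$ ranges over the injective tuples from $D$ of length at most $k$, including the empty tuple, and $X_a$ takes values in a standard Borel space that depends only on the length of $a$.
Projective families are the special case in which $X_a$ lists the truth values of the intensional atoms whose distinct arguments, in order of first occurrence, form $a$.

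If $\C$ has a limit $M$, then array families on $\C$ correspond to $\mathrm{Aut}(M)$-invariant random arrays on $M$, as in \cite[Theorem 2]{W}.
One direction is Kolmogorov's extension theorem.
For the other, embed $D$ into $M$; by homogeneity, the resulting law does not depend on the embedding.

\section{Projectivity without disjoint amalgamation}

\begin{example}\label{dag}
Consider acyclic directed graphs, and let $a,b$ be non-adjacent nodes.
There may be a node $u$ with $a\to u\to b$, or a node $u$ with $b\to u\to a$, but not both.
Once we see one such node, we know which case holds in every larger input.
A projective model may therefore use this bit whenever a witness is present, provided that it is masked when the witnesses are removed.
Two such pairs of nodes supply the two settings of a Bell experiment.
\end{example}

\begin{theorem}\label{bell}
Let $\C$ be an additive input class without disjoint amalgamation.
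Then there are a projective family $(P)$ on $\C$, with two intensional symbols, and a structure $G\in\C$ such that
\[ Q_{N\cdot G}\bigl(\operatorname{supp}P_{N\cdot G}\bigr)\leq(5/6)^N \]
for all $N\geq1$ and all unconstrained projective families $(Q)$ in the same vocabularies.
In particular, the representation theorem fails on $\C$.
\end{theorem}

\begin{proof}
We first construct $(P)$ and a structure $S$ with substructures $G_1,\dots,G_m\in\C$, where $m\leq6$, such that
\begin{equation}\label{paradox}
\text{every expansion of $S$ restricts, on some $G_l$, to a world of $P_{G_l}$-probability $0$.}
\end{equation}

\emph{Case 1: some one-point problem has no amalgam.}
Let $B_0,B_1\in\C$ be the two extensions and $B$ their base.
No member of $\C$ contains realisations of both $B_0$ and $B_1$ over the same copy of $B$.

Take intensional symbols $X,Y$ of arity $2|B|+1$.
Let $D\in\C$ and let $w=(b,b')$ be a copy of $B\sqcup B$ in $D$.
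Let $U_w$ be the set of elements outside $w$ that realise $B_0$ or $B_1$ over $b$.
They all realise the same $B_i$. Call this index $i(w)$, and put $i(w)=0$ if $U_w$ is empty.
Define $V_w$ and $j(w)$ in the same way from $b'$.
Draw independent fair bits $s_w$ and set
\begin{equation}\label{prbox}
X(w,u)=s_w\quad(u\in U_w),\qquad Y(w,v)=s_w+i(w)j(w)\quad(v\in V_w).
\end{equation}
All other intensional atoms are false. This defines $P_D$.

The definition is invariant under isomorphisms.
Let $D'$ be a substructure of $D$.
Since different tuples $w$ contribute independently, it suffices to compare the atoms belonging to one $w$ in $D'$.
If $D'$ meets both $U_w$ and $V_w$, then $i(w)$ and $j(w)$ are the same in $D'$ as in $D$.
Otherwise, at most one of the two groups of atoms in \eqref{prbox} occurs in $D'$.
Its atoms then equal a single fair bit, under $P_D$ as well as under $P_{D'}$.
Hence $(P)$ is projective.

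Let $S$ be the disjoint union of two copies of the free amalgam of $B_0$ and $B_1$.
Write these as $(b,u_0,u_1)$ and $(b',v_0,v_1)$, and put $w=(b,b')$.
For $i,j\in\{0,1\}$, the substructure on $(w,u_i,v_j)$ is $B_i\sqcup B_j\in\C$.
Its worlds of positive probability satisfy
\[ X(w,u_i)+Y(w,v_j)=ij. \]
The four equations add up to $0=1$, which proves \eqref{paradox} with $m=4$.

\emph{Case 2: every one-point problem has an amalgam.}
Then $\C$ has amalgamation and a limit $M$.
Some one-point problem $B_0,B_1$ over $B$ has no disjoint amalgam.
Its amalgam identifies the two new points, so $B_0$ and $B_1$ are isomorphic over $B$.
Consequently, $B_0$ has at most one realisation over each copy $b$ of $B$ in $M$.
By homogeneity it has exactly one, which we call $u(b)$.

Let $T$ be a random tournament on $M$, with all pairs oriented independently and fairly.
For every copy $b$ of $B$ and every $z\in M$, put $T'(b,z)=T(u(b),z)$, and let $T'$ be false elsewhere.
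The law of $(T,T')$ is $\mathrm{Aut}(M)$-invariant, so it defines a projective family $(P)$ on $\C$.

Let $S$ consist of three points $u_1,u_2,u_3$ and three disjoint copies $b^1,b^2,b^3$ of $B$.
For all $i\neq l$, make $(b^l,u_i)$ a copy of $B_0$, and add no other facts.
The substructure on $(b^l,u_i,u_l)$ is the disjoint union of $B_0$ with a one-point substructure of $B_0$, and so lies in $\C$.
Its worlds of positive probability satisfy
\[ T(u_i,u_l)=T'(b^l,u_l)\quad\text{and}\quad T(u_i,u_l)\neq T(u_l,u_i). \]
If these held for all six pairs $(i,l)$, the three bits $T'(b^l,u_l)$ would be pairwise different.
This proves \eqref{paradox} with $m=6$.

\emph{Amplification.}
Put $G=G_1\sqcup\dots\sqcup G_m$.
Draw a world from $Q_{mN\cdot S}$, and divide the copies of $S$ into $N$ groups of size $m$.
Independently of the world and of the other groups, label the copies in each group with $1,\dots,m$ by a uniformly random bijection.
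From a copy labelled $l$, keep only $G_l$.

What remains is a copy of $N\cdot G$, and its world has law $Q_{N\cdot G}$ by projectivity of $(Q)$.
Now condition on the world drawn on $mN\cdot S$.
By \eqref{paradox}, the part kept from the first copy of each group is impossible under $(P)$ with probability at least $1/m$, independently across groups.
If this happens in any group, the whole remaining world is impossible under $(P)$, by projectivity of $(P)$.
The bound $(1-1/m)^N\leq(5/6)^N$ follows.
\end{proof}

Additivity cannot simply be omitted.
Let $\Ext$ have a single unary symbol, and require it to hold for all elements or for none.
This class does not have amalgamation.
Nevertheless, every projective family on it is representable: run the family independently on the two parts of an arbitrary input, and make all mixed atoms false.

\section{Projectivity on monotone classes}

For monotone classes, Theorem \ref{bell} is sharp.
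A structure outside $\C$ is \emph{minimal} if all its proper substructures lie in $\C$.

\begin{theorem}\label{exact}
For an additive monotone input class $\C$, the following are equivalent.
\begin{enumerate}
\item The representation theorem holds on $\C$.
\item $\C$ has free amalgamation.
\item In every minimal structure outside $\C$, any two elements are adjacent.
\end{enumerate}
\end{theorem}

We draw two consequences before turning to the proof.

\begin{corollary}\label{denial}
Let $\C$ be defined by connected denial constraints.
The representation theorem holds on $\C$ if and only if $\C$ can be defined by denial constraints in which any two variables occur together in a relational atom.
For a finite set of constraints, this is decidable.
\end{corollary}

\begin{proof}
A violation of a constraint of this form consists of pairwise adjacent elements, and so lies within one side of a free amalgam.
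Such constraints therefore give free amalgamation.
Conversely, assume condition 3.
For each minimal $F\notin\C$, deny the existence of distinct elements satisfying all the facts of $F$.
These constraints have the required form, and they define $\C$ because $\C$ is closed under deleting arbitrary facts.

A minimal structure has no more elements than the longest constraint has variables.
For finitely many constraints, condition 3 is thus a finite check.
\end{proof}

For graphs, monotonicity need not be assumed.

\begin{corollary}\label{graphs}
Let $\C$ be an additive input class of graphs.
The representation theorem holds on $\C$ if and only if $\C$ is the class of all graphs or the class of all $K_r$-free graphs for some $r\geq2$.
\end{corollary}

\begin{proof}
The listed classes are monotone and have free amalgamation.
Conversely, if the representation theorem holds on $\C$, then $\C$ has an infinite limit $M$ by Theorem \ref{bell}.
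Lachlan and Woodrow \cite{LW} proved that, up to complementation, a countably infinite homogeneous graph is the limit of all graphs, the limit of the $K_r$-free graphs for some $r\geq3$, or a disjoint union of cliques of equal size.

Additivity excludes the complements of the $K_r$-free limits, which omit large edgeless graphs.
It also excludes complete multipartite graphs with an edge, which omit $K_2\sqcup K_1$.
If $M$ is edgeless, we are in the case $r=2$.

It remains to exclude a disjoint union of cliques with at least one edge.
There we can give each component an independent fair bit, shared by all its nodes.
This family is projective.
An unconstrained extension would give equal bits to the two ends of a path with two edges, although two non-adjacent nodes must receive independent bits.
\end{proof}

The class of all disjoint unions of cliques has disjoint amalgamation, so the converse of Theorem \ref{bell} fails for general additive classes.

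\subsection*{Proof of Theorem \ref{exact}}

We need two lemmas. The first is a probabilistic form of the standard box norm inequality \cite{Gowers}.
For $t^0,t^1\in[N]^r$ and $\omega\in\{0,1\}^r$, let $t^\omega$ have $j$th coordinate $t^{\omega_j}_j$.

\begin{lemma}\label{box}
Let $h_t$ and $g_{j,t}$, for $t\in[N]^r$ and $j\in[r]$, be random variables in $[-1,1]$, where $g_{j,t}$ does not depend on the coordinate $t_j$.
Suppose that $\E\prod_\omega h_{t^\omega}=0$ whenever $t^0$ and $t^1$ differ in every coordinate. Then
\[ \Bigl|\E\avg_t\, h_t\prod_{j}g_{j,t}\Bigr|^{2^r}\leq r/N. \]
\end{lemma}

\begin{proof}
Apply the Cauchy--Schwarz inequality once for each coordinate.
The $j$th application duplicates $t_j$ and removes the factors $g_j$.
This gives, pointwise,
\[ \Bigl|\avg_t\, h_t\prod_jg_{j,t}\Bigr|^{2^r}\leq\avg_{t^0,t^1}\prod_\omega h_{t^\omega}. \]
Take expectations and use Jensen's inequality.
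At most a fraction $r/N$ of the pairs $t^0,t^1$ agree in some coordinate.
\end{proof}

\begin{lemma}\label{local}
Consider an array family on a monotone input class $\C$ that is closed under cloning.
Let $D,D'\in\C$ have the same domain and induce the same structure on each member of a non-empty collection $\mathcal{A}$ of subsets.
Then the variables $X_a$ with $a$ contained in a member of $\mathcal{A}$ have the same joint law on $D$ and on $D'$.
\end{lemma}

\begin{proof}
We may restrict both structures to $\bigcup\mathcal{A}$.
Deleting all facts whose scope lies in no member of $\mathcal{A}$ then turns them into the same structure, and these scopes have at least two elements.
It therefore suffices to show, for $|e|\geq2$, that the variables $X_a$ with $a$ omitting some element of $e$ have the same joint law on $D$ and on $D-e$.

For $v\in e$, let $g_v$ be the indicator of an event in the variables on $D\setminus\{v\}$.
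The expectations of the products $\prod_vg_v$ determine the law in question.
Let $\alpha$ and $\beta$ be the expectations of one such product on $D$ and on $D-e$.

Choose independent fair signs $h_t$ for $t\in[N]^e$.
In $D^{e,N}$, delete the facts with scope $\{(v,t_v)\mid v\in e\}$ whenever $h_t=-1$.
The result lies in $\C$, and $D_t$ induces $D$ or $D-e$ according to the sign $h_t$.
Draw the array on this structure, and let $g_{v,t}$ be $g_v$ evaluated on $D_t$.
Then $\E\,h_t\prod_vg_{v,t}=(\alpha-\beta)/2$ for every $t$.
Lemma \ref{box} applies for every $N$, so $\alpha=\beta$.
\end{proof}

\begin{proposition}\label{extend}
Let $\C$ be a monotone input class with free amalgamation.
Every array family on $\C$ extends to an array family on all structures, with the same value spaces.
\end{proposition}

\begin{proof}
We use induction on the arity $k$.
For $k=0$ there is a single variable, whose law does not depend on the input.
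Let $k\geq1$, and regard $X$ as an invariant array on the limit $M$.
For a tuple $a$ of length $k$, let $\bar X_a$ list the values of $X$ on all reorderings of $a$, and put $a_J=\{a_i\mid i\in J\}$ for $J\subseteq[k]$.
A \emph{type} is a member of $\C$ with domain $[k]$.

\emph{Step 1: latent variables for one type $\tau$.}
The blow-ups $\tau^{[k],N}$ form an increasing chain in $\C$.
They determine the law of the array
\[ Z_t=\bar X_{((1,t_1),\dots,(k,t_k))},\qquad t\in\mathbb{N}^k, \]
which is invariant under permuting each coordinate separately.
By the AHK theorem for such arrays \cite[Corollary 7.23]{Kal}, $Z$ has the law of $\bigl(F_\tau((U_{t|_J})_{J\subseteq[k]})\bigr)_t$ for a measurable $F_\tau$.
Here the $U$ are independent uniform variables indexed by the partial maps from $[k]$ to $\mathbb{N}$.

Let $\chi:M\to[k]$ assign independent uniform colours, independently of $X$.
Call a tuple $a$ \emph{good} if it is a copy of $\tau$ and $\chi(a_i)=i$ for all $i$.
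Fix $\chi$ and finitely many good tuples, and let $V$ be the set of their entries.
The set $V$ carries two structures in $\C$: the one induced by $M$, and the one obtained by treating the elements of colour $i$ as clones of $i\in\tau$.
They agree on each of the chosen tuples.
By Lemma \ref{local}, the conditional law of $(\bar X_a)_{a\text{ good}}$ given $\chi$ is therefore that of
\begin{equation}\label{latent}
F_\tau\bigl((\xi_{a_J})_{J\subseteq[k]}\bigr),\qquad a\text{ good},
\end{equation}
where the $\xi_A$, for $A\subseteq M$ with $|A|\leq k$, are uniform and independent of each other and of $\chi$.

Thus the invariant random objects $(X,\chi)$ and $(\chi,\xi)$ have a common equivariant factor, consisting of $\chi$ and the values on the good tuples.
Couple them so that this factor coincides and they are conditionally independent given it.
The coupling is $\mathrm{Aut}(M)$-invariant, because conditional laws are almost surely unique.
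In it, $\bar X_a$ equals \eqref{latent} for every good $a$.

\emph{Step 2: all types.}
For each type $\tau$ and each $n\in\mathbb{N}$, take a pair $(\chi^{\tau,n},\xi^{\tau,n})$ that is coupled with $X$ as in Step 1.
Make these pairs conditionally independent given $X$.
The joint law is again invariant.
Each colouring is independent of $X$, so the colourings are mutually independent.
Almost surely, every copy of $\tau$ is therefore good for $\chi^{\tau,n}$ for some $n$.

For a tuple $a$ of length at most $k$, let $W_a$ consist of $X_a$, all colours of the entries of $a$, and all $\xi^{\tau,n}_A$, where $A$ is the set of entries of $a$.
This is an invariant array on $M$, and hence an array family on $\C$.
Let $Y$ be its restriction to tuples of length less than $k$.

\emph{Step 3: conditional independence.}
Let $a$ be a copy of $\tau$ in some $D\in\C$.
Fix $n$ and a measurable function $\varphi$ with values in $[0,1]$, and define
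\[ h=\mathbf{1}[a\text{ is good for }\chi^{\tau,n}]\cdot\Bigl(\varphi(\bar X_a)-\int_0^1\varphi\bigl(F_\tau((\xi^{\tau,n}_{a_J})_{J\subsetneq[k]},u)\bigr)\,du\Bigr). \]
Blow up the entries of $a$ in $D$ by a factor $N$, and let $h_t$ be $h$ evaluated on $D_t$.
By Step 1, each $h_t$ is almost surely a function of $\chi^{\tau,n}$ and $\xi^{\tau,n}$ on its own $k$-tuple.
It has mean zero in the variable $\xi^{\tau,n}$ attached to the whole tuple, and this variable occurs in no other $h_{t'}$.
So the hypothesis of Lemma \ref{box} holds.
Letting $N\to\infty$, we obtain $\E\,h\prod_jg_j=0$ whenever each $g_j$ is the indicator of an event in the variables $W$ on $D\setminus\{a_j\}$.

Let $\mathcal{G}$ be the $\sigma$-algebra generated by these events.
We have shown that $\E[h\mid\mathcal{G}]=0$.
The variables $Y$ on $D$ are $\mathcal{G}$-measurable, and so is $\bar X_{a'}$ for every $a'$ with a different set of entries.
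Moreover, $Y$ on the subtuples of $a$ determines whether $a$ is good; for $k=1$, it always is.

It follows that the conditional law of $\bar X_a$ given $\mathcal{G}$ is the law of
$F_\tau((\xi^{\tau,n}_{a_J})_{J\subsetneq[k]},u)$ for uniform $u$, where $n$ is the first index for which $a$ is good.
This is a kernel $\kappa_\tau(Y|_a)$ that depends only on $\tau$ and on $Y$ within $a$.
We define it arbitrarily where there is no good index.
By the chain rule, given $Y$, the variables $\bar X_a$ for different $k$-sets are independent with these laws.
This holds for every choice of one enumeration $a$ of each $k$-set.

\emph{Step 4: extension.}
By induction, $Y$ extends to all structures.
On an arbitrary structure $D$, draw $Y$ and read off the values of $X$ on tuples of length less than $k$.
Then treat each $k$-set independently, choosing a uniformly random enumeration $a$ of it.
If $a$ is a copy of a type $\tau$, draw $\bar X_a$ from $\kappa_\tau(Y|_a)$; otherwise give it a fixed value.
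This last stage is isomorphism invariant and looks only inside the $k$-set, so the result is an array family.
By Step 3, it agrees with the given family on $\C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Theorem \ref{bell} and monotonicity give $1\Rightarrow2$, and Proposition \ref{extend} gives $2\Rightarrow1$.
A minimal $F\notin\C$ with non-adjacent elements $u\neq v$ is the free amalgam of $F\setminus\{u\}$ and $F\setminus\{v\}$, which gives $2\Rightarrow3$.
Finally, a set of pairwise adjacent elements in a free amalgam lies within one side, which gives $3\Rightarrow2$.
\end{proof}

\section{Projectivity and arity}

\begin{definition}
The \emph{arity bound holds at level $m$} on $\C$ if the following is true for every projective family on $\C$.
Whenever $D,D'\in\C$ have the same domain and the same facts with scope of size at most $m$, the intensional atoms with scope of size at most $m$ have the same joint law under $P_D$ and $P_{D'}$.
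\end{definition}

By \cite[Corollary 2]{W}, the representation theorem implies the arity bound at every level $m\geq1$.
The bound can survive when the theorem does not.
We first allow the database to contain further relations that are subject to no constraints.

\begin{theorem}\label{allarity}
Let $\C$ be an additive monotone input class.
Then $\C$ is closed under cloning if and only if, for every vocabulary $L\supseteq\Ext$, the arity bound holds at all levels on the class of all $L$-expansions of members of $\C$.
\end{theorem}

\begin{proof}
If $\C$ is closed under cloning, then the class of its $L$-expansions is monotone and closed under cloning.
Apply Lemma \ref{local} to the collection of all sets of size at most $m$.

Otherwise, there is a structure $B_0=B\cup\{u_0\}\in\C$ in which $u_0$ cannot be cloned.
By monotonicity, no member of $\C$ has two realisations of $B_0$ over the same copy of $B$.
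Add an extensional symbol $R$ of arity $2|B|+2$.
For each copy $w=(b,b')$ of $B\sqcup B$ in the $\Ext$-reduct of an input, let $u$ and $v$ be the realisations of $B_0$ over $b$ and $b'$ outside $w$, where these exist.
With independent fair bits $s_w$, put
\[ X(w,u)=s_w,\qquad Y(w,v)=s_w+R(w,u,v), \]
reading the last term as $0$ if $u$ does not exist.
All other intensional atoms are false.

This family is projective by the argument following \eqref{prbox}.
On the expansions of $B_0\sqcup B_0$, two atoms with scopes of size $2|B|+1$ reveal an extensional atom with scope of size $2|B|+2$.
\end{proof}

So the arity bound holds at all levels on acyclic directed graphs and on bipartite graphs, although the representation theorem fails on both.

We now fix the vocabulary and consider level $1$, the level relevant to epidemic models.
For graphs it is the only non-trivial level.

\begin{definition}
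A structure $H\in\C$ is \emph{scarce} if it is connected, has at least two elements, and there is a $d$ such that no element of a member of $\C$ lies in more than $d$ substructures isomorphic to $H$.
For $\emptyset\neq K\subsetneq H$, a \emph{book of $H$ over $K$} is the free amalgam of finitely many copies of $H$, its \emph{pages}, over $K$.
\end{definition}

\begin{lemma}\label{book}
Let $\C$ be a monotone input class, and let $H\in\C$ be connected with at least two elements.
Then $H$ fails to be scarce if and only if, for some $\emptyset\neq K\subsetneq H$, all books of $H$ over $K$ lie in $\C$.
\end{lemma}

\begin{proof}
An element of $K$ lies in every page of a book, which gives one direction.
Suppose that $H$ is not scarce.
By the sunflower lemma \cite{ER}, any sufficiently large collection of sets of size $|H|$ contains arbitrarily many sets whose pairwise intersections all equal one kernel.
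Apply this to copies of $H$ through a common element.
The kernel is then non-empty and smaller than $H$.

By the pigeonhole principle, we may assume that all the copies identify the kernel with the same $K\subseteq H$ in the same way.
Restrict to their union and delete the facts that lie in no single copy.
This gives a book in $\C$ with as many pages as we wish.
There are finitely many choices of $K$, so one of them works for all numbers of pages.
\end{proof}

\begin{theorem}\label{unary}
Let $\C$ be an additive monotone input class.
The arity bound holds at level $1$ on $\C$ if and only if $\C$ has no scarce member.
If it fails, the smallest inputs on which it fails have the size of the smallest scarce member.
\end{theorem}

\begin{proof}
Let $H$ be scarce, with bound $d$.
In $D\in\C$, let every element independently select at most one of the substructures isomorphic to $H$ that contain it, each with probability $1/d$.
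Call such a substructure \emph{active} if all its elements select it.
Active substructures are pairwise disjoint.
Give all elements independent fair bits, conditioned on an even sum in every active substructure, and output only these bits.

This family is projective.
Indeed, for $D'\subseteq D$, the selections of substructures lying inside $D'$ have the same law in $D$ as in $D'$.
An active substructure not contained in $D'$ leaves independent fair bits on its elements in $D'$.
On $H$ itself, the sum of all bits is even with probability $(1+d^{-|H|})/2$.
On the disjoint union of the one-point substructures of $H$, that probability is $1/2$.
So the bound fails on inputs of size $|H|$.

Conversely, suppose that no scarce member has at most $|D|$ elements, and let $(P)$ be projective on $\C$.
Call the intensional atoms with one-element scope \emph{labels}.
We show that their law on $D$ does not change when all facts with larger scope are deleted.

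If there is such a fact, $D$ has a connected component $H$ with at least two elements.
Choose $K$ by Lemma \ref{book}, and put $J=H\setminus K$ and $D'=(D\setminus J)\sqcup J\in\C$.
Since $H$ is connected, $D'$ has fewer facts than $D$.
It has the same facts with one-element scope.
By induction, it suffices to compare $D$ with $D'$.

Replace $H$ in $D$ by its book over $K$ with $n$ pages, and add $n$ disjoint copies of $J$.
The result lies in $\C$.
It contains $n$ attached copies of $J$, each of which forms $D$ together with $D\setminus J$, and $n$ detached copies, each of which forms $D'$.

Let $f$ and $g$ be indicators of events in the labels on $D\setminus J$ and on $J$, respectively.
Let $g_1,\dots,g_{2n}$ be $g$ evaluated on these copies.
Put $\varepsilon_i=1$ for the attached copies and $\varepsilon_i=-1$ for the detached ones.
The copies together induce $2n\cdot J$, so the $g_i$ are exchangeable.
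As the signs sum to zero,
\[ \E\Bigl(\sum_i\varepsilon_ig_i\Bigr)^2=2n\,(\E g_1^2-\E g_1g_2)\leq2n. \]
Hence
\[ \bigl|\E_{P_D}[fg]-\E_{P_{D'}}[fg]\bigr|=\frac1n\Bigl|\E\,f\sum_i\varepsilon_ig_i\Bigr|\leq\sqrt{2/n}. \]
Letting $n\to\infty$ completes the proof.
\end{proof}

Forests and planar graphs are closed under books over a single node, so projective unary models on them still ignore the edges.
On graphs of degree at most $d\geq1$, a single edge is scarce.
A single forbidden subgraph gives a simple dichotomy.

\begin{corollary}
Let $F$ be a connected graph with $n\geq3$ nodes.
The arity bound holds at level $1$ on the graphs that do not contain $F$ as a (not necessarily induced) subgraph if and only if $F$ has no cut node.
\end{corollary}

\begin{proof}
If $F$ has no cut node, any occurrence of $F$ in a book over a single node lies in one page.
Thus no member of the class is scarce.

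If $F$ has a cut node, we claim that $K_{n-1}$ is scarce.
Let $1\leq j\leq n-2$.
Choose a set of $j$ nodes of $F$ that contains the cut node and avoids two nodes separated by it.
Removing this set leaves components with at most $n-1-j$ nodes each.
So $F$ is a subgraph of every sufficiently large book of $K_{n-1}$ over $j$ nodes, and Lemma \ref{book} applies.
\end{proof}

In contrast with Corollary \ref{denial}, the criterion of Theorem \ref{unary} cannot be made effective.

\begin{theorem}\label{undec}
Given a vocabulary consisting of unary symbols and two binary symbols, and a finite set of connected denial constraints in it, it is undecidable whether the arity bound holds at level $1$ on the finite models of the constraints.
Moreover, no computable function of the constraints bounds the size of the smallest inputs on which it fails.
\end{theorem}

\begin{proof}
It is undecidable whether a finite set of Wang tiles admits a doubly periodic tiling of the plane \cite{GK}.
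Given such a set, take a unary symbol for each tile and binary symbols $R_1,R_2$.
Call an element $x$ a \emph{corner} if there are $y,y',z$ such that $x,y,y',z$ are distinct,
\[ R_1(x,y)\wedge R_2(x,y')\wedge R_2(y,z)\wedge R_1(y',z) \]
holds, and $x$ carries a tile that matches a tile of $y$ on its right and a tile of $y'$ above it.
We impose two requirements: no element carries two tiles, and every corner has at most one successor and at most one predecessor in each $R_i$.
These amount to finitely many connected denial constraints.
Let $\C$ be the class of their finite models.

A doubly periodic tiling gives a tiled torus $H\in\C$, with side lengths at least $2$, in which every element is a corner.
Any copy of $H$ in a member of $\C$ is then a connected component, so $H$ is scarce.

Conversely, let $H\in\C$ be scarce, and suppose that $v\in H$ is not a corner.
In a book of $H$ over $\{v\}$, the four elements witnessing a corner form a cycle and so lie in one page.
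Thus $v$ is still not a corner, and every other element has the same facts and the same status as in its page.
All these books lie in $\C$, contradicting scarcity.

Every element of $H$ is therefore a corner, and $R_1,R_2$ are the graphs of commuting maps $\rho_1,\rho_2$ on $H$.
The composite $\rho_1\rho_2$ permutes its eventual image.
Both maps preserve this set, so both permute it.
For $x$ in this set, placing the tile of $\rho_1^i\rho_2^j(x)$ at $(i,j)\in\mathbb{Z}^2$ gives a doubly periodic tiling.
Undecidability now follows from Theorem \ref{unary}.

Finally, scarcity of a given structure is decidable by Lemma \ref{book}, since a violation in a book needs no more pages than the constraint has variables.
By Theorem \ref{unary}, a computable size bound would therefore yield a decision procedure.
\end{proof}

\section{Related work}

The questions studied here arise from \cite[Theorem 1 and Corollary 2]{W}, which build on \cite{JS18,JS20}.
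Projective families on an input class are called consistent random expansions by Braunfeld, Jahel and Marimon \cite{BJM}, following work on random orderings by Angel, Kechris and Lyons \cite{AKL} and by Balister, Bollob\'as and Janson \cite{BBJ}.

The closest representation theorems are those of Crane and Towsner \cite{CT} and Ackerman \cite{Ack}.
Their hypothesis, disjoint $n$-amalgamation for all $n$, fails for the $K_r$-free graphs with $r\geq3$.
Ackerman also relates representability to extension to an unconstrained setting.
Known counterexamples on homogeneous structures use equivalence relations and parity hypergraphs \cite{CT,BJM}, and the last step of Corollary \ref{graphs} is an example of the first kind.
The reversible $1$-dependent colouring of Holroyd and Liggett \cite{HL} gives a non-representable family on disjoint unions of paths.
Theorem \ref{bell} differs from these examples in applying to every additive class without disjoint amalgamation.

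The correlation in \eqref{prbox} is the box of Popescu and Rohrlich \cite{PR}, which maximally violates the inequality of Clauser, Horne, Shimony and Holt \cite{CHSH}.
Consistent marginals without a joint distribution were studied by Vorob'ev \cite{Vor}, and their connection with hidden variables by Fine \cite{Fine}.
Property \eqref{paradox} is strong contextuality in the sense of Abramsky and Brandenburger \cite{AB}, which Abramsky \cite{Abr} relates to the existence of universal relations in databases.
Our contribution is to obtain such a paradox from an arbitrary failure of disjoint amalgamation in an additive class.
The proof of the converse follows Austin's scheme \cite{Austin} of lowering the arity one step at a time.
The random deletion in Lemma \ref{local} is a variant of the argument in \cite{AKL,BJM}.

Sufficient conditions for versions of the arity bound were given by Jahel and Tsankov \cite{JT} for unary expansions of $\omega$-categorical structures, and in \cite{BJM} for higher arities.
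For random orderings of graphs, \cite{BBJ} contains gluing conditions that force uniformity, as well as non-uniform examples of bounded degree.
These are precursors of the two halves of Theorem \ref{unary}, which gives a condition that is both necessary and sufficient on additive monotone classes.

\section{Conclusion}

On additive input classes, the representation theorem for projective families cannot be extended beyond disjoint amalgamation.
Under connected denial constraints, it holds precisely when the constraints can be written so that any two variables share an atom.
Acyclicity, bipartiteness, planarity, degree bounds and keys therefore all admit projective models without an AHK representation.
The arity bound for unary output survives the first three of these, but no algorithm recognises all the finite sets of constraints that it survives.

We have not characterised the representation theorem on classes that are not additive, nor on non-monotone classes other than classes of graphs.
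The arity of the counterexample in Theorem \ref{bell} also depends on the class.
It would be useful to know which constraints preserve the theorem when all intensional relations are at most binary.

\end{document}
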